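# A Short Proof of the Effectiveness of Johnson Families in Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difficulty of estimating a density $f$ with a global bandwidth can be measured by a scale-invariant curvature functional $G(f)$. Yang and Marron showed that one of the three Johnson Families of transformations reduces $G(f)$ if $f$ is smooth, centered and compactly supported, and two explicit constants are not both zero. We give a short, self-contained proof of their theorem, including its three derivative formulas, one of which needs correction by a factor of 2. The proof rests on the fact that $1/(g')^2$ is a polynomial for every Johnson transformation $g$. A single expansion on the original scale then handles all three families, and it uses two derivatives of $f$ instead of three.

KEY WORDS: Change of variables; Curvature; Johnson Family; Kernel estimation; Transformation.

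## 1. INTRODUCTION

When a smooth density $f$ is estimated from $n$ observations with a kernel and the best global bandwidth, the asymptotic mean integrated squared error is proportional to $n^{-4/5}R(f'')^{1/5}$, where $R(\psi)=\int\psi^2$. Multiplying by the standard deviation $\sigma$ of $f$ gives a measure of difficulty that does not depend on the scale,

$$G(f)=\sigma R(f'')^{1/5}. \tag{1.1}$$

It may therefore pay to replace the observed variable $X$ by a variable $Y=g(X)$ whose density has a smaller value of $G$. For this method, see Silverman (1986) and Wand, Marron and Ruppert (1991).

Yang and Marron (1996) take $g$ from the families of Johnson (1949). Their main result, Theorem 5.2, gives the derivative of $G^{10}$ at the identity along each family, for smooth, centered, rapidly decreasing densities with suitable support. When the support is bounded and these derivatives are not all zero, one of them is negative.

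Their proof works on the $Y$ scale. It first differentiates $f_Y''$ with respect to the parameter, which produces seven terms involving $f'''$ and mixed derivatives of $g^{-1}$. It then substitutes five derivative formulas for Family 1, quoted from Yang (1995). The corresponding calculations for the other two families are left to the reader. We know of no other proof.

Here we stay on the $X$ scale and describe $g$ by the polynomial $q=1/(g')^2$. The parameter then never enters the argument of $f$. This removes the inverse transformation, the third derivative of $f$ and the separate derivative formulas for each family. It also makes the remainders easy to bound.

The plan of examining the derivative at the identity, and the closing integration by parts, are due to Yang and Marron. The form $g=\int q^{-1/2}$ is familiar from variance stabilization [see Bartlett (1947)]. Expressions for $f_Y''$ on the original scale occur in bias calculations, such as those of Geenens (2014) and Geenens and Wang (2016). Our identity (2.2) amounts to their formula for the bias [(3.6) in the latter paper], rewritten in terms of $q$ and inserted in $R(f_Y'')$.

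Section 2 introduces the families and this identity. Section 3 states the theorem and compares it with the original, and Section 4 concludes. The proof is completed in the Appendix.

## 2. THE SETTING AND METHOD

Fix $p\ge\frac12$ and $\lambda_M\in(0,1)$. For $0<\lambda\le\lambda_M$, put $c=\lambda^p/(1-\lambda^p)$. The Johnson transformations are listed in Table 1, where $J=\pm1$. The value $\lambda=0$ stands for the identity.

| Family | $g(x)$ | $q(x)=1/g'(x)^2$ | $k$ | $s$ |
|---|---|---|---|---|
| 1 | $\frac{1}{cJ}\ln(1+cJx)$ | $(1+cJx)^2$ | 1 | $cJ$ |
| 2 | $\frac1c\ln\left(cx+\sqrt{1+c^2x^2}\right)$ | $1+c^2x^2$ | 2 | $c^2/2$ |
| 3 | $\frac1{2c}\ln\frac{1+cx}{1-cx}$ | $(1-c^2x^2)^2$ | 2 | $-c^2$ |

Table 1: *The Johnson Families and their polynomials*

The last two columns put the families in a common form. With $u(x)=x^k$,

$$q=1+2su+\theta s^2u^2, \tag{2.1}$$

where $\theta=0$ for Family 2 and $\theta=1$ otherwise.

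Each $g$ is a smooth increasing diffeomorphism from an open interval $U$ onto the real line, with $g(0)=0$. Let $X$ have a $C^2$ density $f$ supported in $U$, and let $f_Y$ be the density of $Y=g(X)$. At $y=g(x)$ we have $f_Y(y)=q^{1/2}f$ and $d/dy=q^{1/2}\,d/dx$, so $f_Y'(y)=qf'+\frac12q'f$. Differentiating once more and using $dy=q^{-1/2}dx$, we obtain

$$R(f_Y'')=\int q^{1/2}\left(qf''+\tfrac32q'f'+\tfrac12q''f\right)^2dx. \tag{2.2}$$

The method is to substitute (2.1) into (2.2) and read off the coefficient of $s$.

## 3. THE REDUCTION OF $G$ BY JOHNSON FAMILIES

We make two assumptions:

- H1. $f$ is a $C^2$ density on the real line, and $|x|^jf^{(l)}(x)\to0$ as $|x|\to\infty$, for all $j\ge0$ and $l=0,1,2$;
- H2. $\int xf(x)\,dx=0$.

H1 follows from assumption A2 of Yang and Marron at $\lambda=0$, and H2 is their A3. Write $S$ for the support of $f$, and put $m_j=\int x^jf$ and $\rho=R(f'')$. No density is affine on the whole line, so $\rho>0$. In their notation,

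$$L(\lambda)=G(f_Y)^{10}=\sigma_Y^{10}R(f_Y'')^2,$$

$$A(f)=-\tfrac53\sigma^8\rho\left\{m_4\rho-3\sigma^2\left[\int x^2(f'')^2-2\int(f')^2\right]\right\},$$

$$B(f,J)=-\tfrac52J\sigma^8\rho\left\{m_3\rho-2\sigma^2\int x(f'')^2\right\}.$$

Derivatives at $\lambda=0$ are taken from the right.

**Theorem 3.1** *Assume H1 and H2.*

*(1) Let $p=1$. Suppose that $J=1$ and $S$ is bounded below, or that $J=-1$ and $S$ is bounded above. Then Family 1 has*

$$L'(0)=2B(f,J)=-2B(f,-J).$$

*(2) Let $p=\frac12$. Then Family 2 has $L'(0)=A(f)$.*

*(3) Let $p=\frac12$ and let $S$ be bounded. Then Family 3 has $L'(0)=-2A(f)$.*

*Consequently, if $S$ is bounded and $A(f)^2+B(f,1)^2>0$, then one of the families, with both signs of $J$ allowed, gives $G(f_Y)<G(f)$ for all sufficiently small $\lambda>0$.*

This is Theorem 5.2 of Yang and Marron (1996) under weaker assumptions, except that they print $B$ in place of $2B$ in part (1). The factor is lost in the last step of their proof. After their integrations by parts, their own expression for $L'(0)$ equals

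$$2J\sigma^8\rho\left\{-\tfrac52m_3\rho+5\sigma^2\int x(f'')^2\right\}=2B(f,J).$$

The correction has no effect on the final assertion.

As an example, take the centered gamma density $f(x)=(x+5)^4e^{-(x+5)}/24$, $x>-5$. It has $\sigma^2=5$, $m_3=10$ and $\int x(f'')^2=-\frac52\rho$. Family 1 with $J=1$ therefore has $L'(0)=-35L(0)$ and reduces $G$. For the standard normal density, $A(f)=-\frac{35}{6}\rho^2$, so Family 2 reduces $G$.

Yang and Marron also state, without proof, a supplement on truncated densities (their Theorem 5.3). It asserts a reduction of $G$ by a fixed $\epsilon>0$ for all sufficiently wide truncations of $f$. For bounded $S$ this follows from Theorem 3.1, since wide truncations leave $f$ unchanged. For unbounded $S$ it can fail, as a separate remark at the end of the Appendix shows.

## 4. CONCLUSIONS

For densities that satisfy H1, H2 and the support conditions of Theorem 3.1, the argument shows that:

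1. the three derivative formulas are cases of one expansion, (A.3) below;
2. to first order, Family 1 moves $q$ in the directions $\pm x$, and Families 2 and 3 move it in the directions $\pm x^2$;
3. when the support is bounded, every direction is available together with its opposite, so any nonzero derivative leads to a reduction of $G$.

## APPENDIX

**Proof of Theorem 3.1.** Let $I$ be the smallest closed interval containing $S$. By H2, $0\in I$. The support conditions ensure that, for all small $c$, we have $I\subset U$ and $q\ge\frac14$ on $I$.

For functions on $I$, let $O(s^2)$ denote a term bounded by $s^2$ times a fixed polynomial in $|x|$. Integrating such a term against a rapidly decreasing function gives $O(s^2)$ in the usual sense, so H1 justifies the expansions below. The functions $t^{\pm1/2}$ have bounded second derivatives on $[\frac14,\infty)$. Hence (2.1) and Taylor's theorem give

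$$q^{\pm1/2}=1\pm su+O(s^2).$$

It follows that $g(x)=\int_0^xq^{-1/2}=x-sx^{k+1}/(k+1)+O(s^2)$. By H2, $(EY)^2=O(s^2)$, and so

$$\sigma_Y^2=\sigma^2-\frac{2s\,m_{k+2}}{k+1}+O(s^2). \tag{A.1}$$

Next, substitute (2.1) into (2.2):

$$
\begin{aligned}
R(f_Y'')&=\int(1+su)\left\{f''+s(2uf''+3u'f'+u''f)\right\}^2+O(s^2)\\
&=\rho+s\int\left\{5u(f'')^2+6u'f'f''+2u''ff''\right\}+O(s^2)\\
&=\rho+5s\left\{\int u(f'')^2-u''\int(f')^2\right\}+O(s^2).
\end{aligned}
\tag{A.2}
$$

In the last line, $u''=k(k-1)$ is constant, and integration by parts gives $2\int u'f'f''=-u''\int(f')^2$ and $\int ff''=-\int(f')^2$.

Combining (A.1) and (A.2) with (1.1), we get

$$\frac{G(f_Y)}{G(f)}=1+sD_k+O(s^2),\qquad D_k=\frac{\int x^k(f'')^2-k(k-1)\int(f')^2}{\rho}-\frac{m_{k+2}}{(k+1)\sigma^2}. \tag{A.3}$$

Therefore $L'(0)=10L(0)D_k\lim_{\lambda\downarrow0}s/\lambda$. By Table 1, the limit is $J$, $\frac12$ and $-1$ in cases (1), (2) and (3), respectively. Since $L(0)=\sigma^{10}\rho^2$, the definitions of $B$ and $A$ read

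$$B(f,J)=5JL(0)D_1,\qquad A(f)=5L(0)D_2.$$

The three derivatives are thus $2B(f,J)$, $A(f)$ and $-2A(f)$.

If $S$ is bounded, all three cases apply. Unless $A(f)=B(f,1)=0$, one of the numbers $\pm2B(f,1)$, $A(f)$, $-2A(f)$ is negative, and the corresponding family has $L(\lambda)<L(0)$ for small $\lambda>0$. Q. E. D.

**Remark on truncation.** This remark is not part of the proof above. Fix the parameter ranges, so that $c\le c_M$ for some finite $c_M$. Let $f_T$ be $f$ restricted to $(-T,T)$ and renormalized. Because $f_T$ jumps at $\pm T$, its curvature integrals are taken over the interior of the support. We give a normal mixture with $A(f)>0$ for which the best reduction of $G(f_T)$ tends to zero as $T\to\infty$.

Take the equal mixture of $N(-1,\tau^2)$ and $N(1,\tau^2)$. As $\tau\to0$, the quantities $\sigma^2$, $m_4$ and $\int x^2(f'')^2/\rho$ tend to 1, while $\int(f')^2/\rho=O(\tau^2)$. Thus $D_2\to\frac23$, and we may fix $\tau$ with $D_2>0$. By (A.3), there is a $c_0>0$ such that Family 2 does not reduce $G$ for $c\le c_0$. Replacing $X$ by $aX$ has the same effect on $G(f_Y)$ as replacing $c$ by $ac$. After shrinking $X$, therefore, no member of Family 2 with $c\le c_M$ reduces $G(f)$.

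Now let $T_n\to\infty$, and let $g_n$ be any Johnson transformation defined on $(-T_n,T_n)$. In Families 1 and 3 this forces $c\le1/T_n$. Along a subsequence, $g_n$ and its derivatives therefore converge pointwise to those of a map $g$ that is either the identity or a member of Family 2 with $c\le c_M$. Let $G_n$ be the value of $G$ after transforming $f_{T_n}$ by $g_n$. Apply Fatou's lemma to (2.2) and to

$$\sigma_Y^2=\tfrac12\iint\{g_n(x)-g_n(z)\}^2f_{T_n}(x)f_{T_n}(z)\,dx\,dz.$$

Along the subsequence this gives $\liminf G_n\ge G(f_{g(X)})\ge G(f)$. Since $G(f_{T_n})\to G(f)$, no fixed reduction $\epsilon>0$ is possible.
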